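\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Source-Channel Secrecy with Causal Disclosure: Sharp Limits over Channels of Zero Secrecy Capacity, and Universal Separation Only for Equivocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite memoryless source is sent over a discrete memoryless wiretap channel, and its past is disclosed to the eavesdropper. Song, Cuff and Poor showed by an example that hybrid coding can outperform a particular separate scheme in this model. The extent of this advantage is studied here. The distortion pairs achievable on some channel of zero secrecy capacity are characterized up to closure. On such channels, under a common distortion measure, no separate code makes the eavesdropper's distortion $D_e$ exceed the receiver's distortion $D_b$. For joint codes, the exact limit is $D_e=2D_b-\frac{m}{m-1}D_b^2$ for a uniform $m$-ary source under Hamming distortion, and the largest ratio $D_e/D_b$ over all $m$-point metrics is $\Theta(\log m/\log\log m)$. It is also shown that equivocation is, up to scaling and affine terms, the only secrecy measure in this framework for which separation is optimal for all source distributions, all channels and all distortion measures at the receiver.
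\end{abstract}

\section{Introduction}
The classical theory of the wiretap channel \cite{wyner,ck} measures secrecy by equivocation. Under this measure, and in the absence of side information, nothing is lost by compressing a source and then protecting the resulting message with a wiretap code \cite{yamamoto,vps}.

Another line of work, which goes back to \cite{yamamoto}, measures secrecy by the distortion that the eavesdropper suffers. If the eavesdropper is told the past of the source before each estimate, this formulation contains equivocation as the case of logarithmic loss \cite{schieler-rd}. It was carried over to noisy channels in \cite{separate}, where a separate scheme and an outer bound are given for lossless transmission. Song, Cuff and Poor \cite{scp} treated lossy transmission by hybrid coding and exhibited a gain over that scheme. Their comparison concerns one separate scheme and one distortion measure. Their outer bound limits the eavesdropper's distortion only by its a priori value, and they left better outer bounds open.

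In this work we ask for which distortion measures joint coding can beat \emph{every} separate code, and by how much. We first consider channels of zero secrecy capacity, where any advantage of the receiver over the eavesdropper is due to joint coding. We prove an outer bound that is tight over this class of channels (Theorem~\ref{thm-zero}). We evaluate it exactly for uniform sources under Hamming distortion (Theorem~\ref{thm-hamming}), and up to a constant factor for the worst metric distortion (Theorem~\ref{thm-metric}). Uncoded transmission, which is hybrid coding without a digital layer, attains or approaches these limits, so no coding scheme improves on hybrid coding for the class as a whole. We then allow all channels and show that the separation theorem characterizes equivocation (Theorem~\ref{thm-sep}).

Gains of analog schemes over particular digital ones are also known for equivocation with side information at the receivers \cite{vps} and for list secrecy \cite{yu}. Logarithmic loss has been characterized by a data processing axiom, with no channel or secrecy constraint, in \cite{jiao}. Our starting point is the description of the less noisy order in \cite{vandijk,mp}. The other borrowed tools are credited where they are used.

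\section{Preliminaries}
\subsection{Notation}
Logarithms are natural unless a base is shown. The source alphabet $\Scal$ has $m\geq2$ letters, and $\Delta$ is the simplex of distributions on $\Scal$. The source distribution $P$ has full support. All observations have finite alphabets. For an observation $V$, the posterior $P_{S|V}(\cdot|V)$ is a random point of $\Delta$, denoted by $\pi_V$. Every finitely supported law on $\Delta$ with mean $P$ is the law of some $\pi_V$. Mutual information under the input distribution $q$ is written $I_q$.

\subsection{Envelopes}
A distortion measure is a function $d:\Scal\times\mathcal{A}\to[0,\infty)$. It is called a distortion matrix if the set $\mathcal A$ of reconstructions is finite. Its \emph{envelope} is
\[
\Phi(q)=\inf_{a\in\mathcal A}\sum_s q(s)d(s,a),\qquad q\in\Delta .
\]
This function is concave and upper semicontinuous on a polytope, hence continuous \cite[Theorem 10.2]{rockafellar}. The least distortion given $V$ is $\Phi(S|V)\triangleq\Ebb[\Phi(\pi_V)]$. By compactness, finitely many reconstructions suffice to approximate $\Phi$ uniformly to any accuracy. Thus $\Phi(S|V)$ is uniformly continuous in the law of $(S,V)$ under total variation, whatever the alphabet of $V$.

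The logarithmic loss $d(s,a)=-\log a(s)$, with $a$ in the interior of $\Delta$, has the entropy $H$ as its envelope. We call $\Phi$ \emph{logarithmic} if $\Phi-cH$ is affine for some $c\geq 0$.

For $w:\Scal\to[0,\infty)$ and $f:\Scal\to\mathbb R$, the weighted squared error $w(s)(f(s)-a)^2$, $a\in\mathbb R$, has the envelope
\begin{equation}
\Gamma_{w,f}(q)=\ip{q}{wf^2}-\frac{\ip{q}{wf}^2}{\ip{q}{w}},\label{gamma}
\end{equation}
with $0/0=0$. Let $\Qcal$ be the convex cone generated by these functions and all affine functions, and let $\overline{\Qcal}$ be its uniform closure.

\subsection{Secrecy Capacity}
A channel $P_{YZ|X}$ has capacity $C=\max I(X;Y)$ and secrecy capacity $C_s=\max_{P_{WX}}[I(W;Y)-I(W;Z)]$. The converse in \cite{ck} shows that
\begin{equation}
I(W;Y^n)-I(W;Z^n)\leq nC_s\qquad\text{whenever } W-X^n-Y^nZ^n.\label{ck}
\end{equation}
Put $F(q)=I_q(X;Y)-I_q(X;Z)$. Then
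\begin{equation}
I(W;Y)-I(W;Z)=F(P_X)-\Ebb[F(P_{X|W})].\label{F}
\end{equation}
So $C_s=0$ if and only if $F$ is convex. If $F$ is concave, it is nonnegative, since it vanishes at the point masses, and then $C_s=\max F$. The next lemma restates the criterion of \cite{vandijk,mp}.

\begin{lem}\label{lem-ln}
Let $S\sim P$. A channel $P_{YZ|S}$ has $C_s=0$ if and only if $\Gamma(S|Z)\leq\Gamma(S|Y)$ for all $\Gamma\in\Qcal$.
\end{lem}
\begin{proof}
For a positive vector $q$ and a real vector $v$, let
\begin{equation}
\chi_Y(q,v)=\sum_y\frac{\ip{v}{P_{Y|S}(y|\cdot)}^2}{\ip{q}{P_{Y|S}(y|\cdot)}}.\label{chi}
\end{equation}
If $\sum_s q(s)=1$ and $\sum_s v(s)=0$, the second derivative of $F$ at $q$ in the direction $v$ is $\chi_Z-\chi_Y$. The sign of this difference is not changed by rescaling $q$ or by adding a multiple of $q$ to $v$. Hence $C_s=0$ if and only if $\chi_Z\geq\chi_Y$ for all $q>0$ and all $v$. For $w>0$ we have $\Gamma_{w,f}(S|Y)=\ip{P}{wf^2}-\chi_Y(Pw,Pwf)$, and likewise for $Z$. Weights with zeros follow by a limit.
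\end{proof}

\section{Problem Setup and Previous Work}
\subsection{Problem Setup}
The model is that of \cite{scp}, except that the two receivers may have different distortion measures $d_b$ and $d_e$, with envelopes $\Phi_b$ and $\Phi_e$. When they agree, as in \cite{scp}, we write $d$ and $\Phi$.
\begin{itemize}
\item A stochastic encoder maps the i.i.d.\ source $S^n$ to the input $X^n$ of a discrete memoryless channel $P_{YZ|X}$.
\item The legitimate receiver produces $\hat S^n$ from $Y^n$.
\item The eavesdropper estimates each $S_t$ optimally from $(Z^n,S^{t-1})$.
\end{itemize}

\begin{defn}
The pair $(D_b,D_e)$ is achievable if some sequence of codes satisfies
\[
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\Ebb[d_b(S_t,\hat S_t)]\leq D_b,\qquad
\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\Phi_e(S_t|Z^nS^{t-1})\geq D_e .
\]
\end{defn}

\begin{defn}
A sequence of codes is \emph{digital} if the encoder also produces a message $M$ in a set of size $e^{O(n)}$, and the receiver generates $\hat S^n$ from an estimate $\hat M(Y^n)$ alone, where $\Pbb[\hat M\neq M]\to0$. It is \emph{separate} if, in addition, $S^n-M-X^n$ is a Markov chain.
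\end{defn}

\subsection{Previous Results}
The scheme of \cite{separate}, called Scheme O in \cite{scp}, is separate. The basic hybrid scheme of \cite{scp}, Scheme I, achieves
\[
D_b=\Phi(S|UY),\qquad D_e=\beta\,\Phi(S|Z)+(1-\beta)\,\Phi(S|UZ),\qquad
\beta=\min\left\{\frac{[I(U;Y)-I(U;Z)]^+}{I(S;U|Z)},1\right\}
\]
for any $P_{UX|S}$ with $I(U;S)<I(U;Y)$. Without the digital layer $U$, and with $X_t=S_t$, it becomes \emph{uncoded transmission}. The triples $(S_t,Y_t,Z_t)$ are then independent, the disclosure is useless, and the pair $(\Phi_b(S|Y),\Phi_e(S|Z))$ is achieved. The outer bound of \cite{scp} restricts $D_e$ only by $D_e\leq\Phi(P)$.

If $\Phi_e=H$, the eavesdropper's distortion is the equivocation $\frac1nH(S^n|Z^n)$. The case of constant side information in \cite{vps} therefore gives the following.

\begin{thm}[\cite{vps}]\label{thm-vps}
If $\Phi_e$ is logarithmic, then for every source distribution, distortion matrix $d_b$ and channel, separate codes achieve every achievable pair.
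\end{thm}

\section{Main Results}
We begin with a bound on all digital codes. We then give the outer bound for zero secrecy capacity and evaluate it for Hamming distortion and for metrics. The converse of Theorem~\ref{thm-vps} comes last.

\subsection{Digital Codes}
The following lemma adapts the converse for the cipher system in \cite{schieler-rd}, with $C_s$ in place of the key rate. Call $(V,U)$ a \emph{nested pair} if $U$ is a function of $V$.

\begin{lem}\label{lem-dig}
The set of values of $(\Phi_b(S|V),H(S|V),\Phi_e(S|U),H(S|U))$ over all nested pairs is compact. If digital codes achieve $(D_b,D_e)$, then some nested pair satisfies
\begin{equation}
\Phi_b(S|V)\leq D_b,\qquad \Phi_e(S|U)\geq D_e,\qquad I(S;V|U)\leq C_s.\label{dig}
\end{equation}
For separate codes one may also require $I(S;V)\leq C$. In particular, if $C_s=0$ and $\Phi_e\leq\Phi_b$, digital codes satisfy $D_e\leq D_b$.
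\end{lem}
\begin{proof}
Let $\mathcal G$ be the convex hull of $\{(q,\Phi_b(q),H(q)):q\in\Delta\}$. The set of values is the section at $q=P$ of the convex hull of $\{(q,a,h,\Phi_e(q),H(q)):(q,a,h)\in\mathcal G\}$, so it is compact.

Let $T$ be an independent uniform index, and put $S=S_T$, $U=(T,S^{T-1},Z^n)$ and $V=(U,\hat M)$. The two distortion constraints hold up to $o(1)$. By Fano's inequality and \eqref{ck},
\[
nI(S;V|U)=I(S^n;\hat M|Z^n)\leq H(M|Z^n)+o(n)\leq I(M;Y^n)-I(M;Z^n)+o(n)\leq nC_s+o(n).
\]
For separate codes, $nI(S;V)=I(S^n;Z^n\hat M)\leq H(M)\leq nC+o(n)$. Compactness removes the error terms. Finally, $I(S;V|U)=0$ implies $\pi_V=\pi_U$.
\end{proof}

\subsection{The Outer Bound for Zero Secrecy Capacity}
Fix $P$, $d_b$ and $d_e$. Let $\Rcal_0$ be the closure of the set of pairs that are achievable on at least one channel with $C_s=0$.

\begin{thm}\label{thm-zero}
A pair lies in $\Rcal_0$ if and only if, for all $\mu_b,\mu_e\geq0$,
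\begin{equation}
\mu_eD_e-\mu_bD_b\leq\inf\left\{\ell(P):\ \ell\text{ affine},\ \Gamma\in\Qcal,\ \mu_e\Phi_e\leq\Gamma\leq\mu_b\Phi_b+\ell\right\}.\label{dual}
\end{equation}
The right side is the maximum of the left side over $\Rcal_0$. The set $\Rcal_0$ is unchanged if only uncoded transmission is allowed.
\end{thm}

Thus the advantage that joint coding can create is measured by how well weighted squared errors approximate the given distortion.

\begin{proof}
\textbf{Converse:} Fix a code, a time $t$ and a value $s^{t-1}$. Given $S^{t-1}=s^{t-1}$, the symbol $S_t$ has law $P$, and by \eqref{ck} the induced channel from $S_t$ to $(Y^n,Z^n)$ has zero secrecy capacity. Apply Lemma~\ref{lem-ln} and average over $s^{t-1}$. For $\Gamma$ and $\ell$ as in \eqref{dual},
\[
\mu_e\Phi_e(S_t|Z^nS^{t-1})\leq\Gamma(S_t|Z^nS^{t-1})\leq\Gamma(S_t|Y^nS^{t-1})\leq\mu_b\Ebb[d_b(S_t,\hat S_t)]+\ell(P).
\]
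Averaging over $t$ gives \eqref{dual}.

\textbf{Achievability:} Let $\mathcal M$ be the weakly compact convex set of probability measures on $\Delta$ with mean $P$. Let $\mathcal N$ consist of the pairs $(\nu_b,\nu_e)\in\mathcal M^2$ with $\int\Gamma\,d\nu_e\leq\int\Gamma\,d\nu_b$ for all $\Gamma\in\Qcal$. The set
\[
\Rcal'=\left\{(D_b,D_e):D_b\geq\textstyle\int\Phi_b\,d\nu_b,\ D_e\leq\int\Phi_e\,d\nu_e\text{ for some }(\nu_b,\nu_e)\in\mathcal N\right\}
\]
is closed and convex. Since $\Qcal$ is a cone,
\[
\max_{\Rcal'}\,(\mu_eD_e-\mu_bD_b)=\max_{\mathcal M^2}\ \inf_{\Gamma\in\Qcal}\left[\int(\mu_e\Phi_e-\Gamma)\,d\nu_e+\int(\Gamma-\mu_b\Phi_b)\,d\nu_b\right].
\]
The bracket is affine and continuous in each argument and $\mathcal M^2$ is compact, so the minimax theorem lets us exchange the two operations. For continuous $g$, the maximum of $\int g\,d\nu$ over $\mathcal M$ is the concave envelope of $g$ at $P$, which is the least value at $P$ of an affine majorant of $g$. We obtain the infimum of $\ell_1(P)+\ell_2(P)$ over $\Gamma\in\Qcal$ and affine $\ell_1\geq\mu_e\Phi_e-\Gamma$ and $\ell_2\geq\Gamma-\mu_b\Phi_b$. Absorbing $\ell_1$ into $\Gamma$ gives the right side of \eqref{dual}. Hence \eqref{dual} describes $\Rcal'$.

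Now take $(\nu_b,\nu_e)\in\mathcal N$ and a fine triangulation of $\Delta$, with each point assigned to one cell. In each cell, move the mass of $\nu_b$ to its mean, and spread the mass of $\nu_e$ to the vertices according to barycentric coordinates. Every $\Gamma\in\Qcal$ is concave, so the new pair is still in $\mathcal N$. The new measures are the laws of $\pi_Y$ and $\pi_Z$ for a finite channel $P_{YZ|S}$, which has $C_s=0$ by Lemma~\ref{lem-ln}. As the mesh tends to zero, uncoded transmission approaches $(\int\Phi_b\,d\nu_b,\int\Phi_e\,d\nu_e)$.
\end{proof}

\begin{cor}\label{cor}
Let $d_b=d_e$.
\begin{enumerate}
\item If $\Phi\in\overline\Qcal$, every code on a channel with $C_s=0$ has $D_e\leq D_b$. Otherwise, uncoded transmission achieves $D_e>D_b$ on some such channel.
\item Every function in $\overline\Qcal$ is real analytic in the interior of $\Delta$. In particular, the envelope of a distortion matrix lies in $\overline\Qcal$ only if it is affine.
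\item For $m=2$, the set $\overline\Qcal$ consists of the continuous operator concave functions on the interval $\Delta$.
\end{enumerate}
\end{cor}

That operator convexity suffices for a divergence to respect the less noisy order is due to Makur and Zheng \cite{mz}. Parts 1 and 3 show that, for binary decision problems, the corresponding condition is also necessary.

\begin{proof}
1) Take $\mu_b=\mu_e=1$ in \eqref{dual}. Then $0\leq\Gamma-\Phi\leq\ell\leq\ell(P)/\min_sP(s)$. So the infimum is nonnegative, and it is zero exactly when $\Phi\in\overline\Qcal$.

2) Fix an interior point $q$. Adding a constant to $f$ does not change \eqref{gamma}, so we may assume $\ip{q}{wf}=0$. Every $\Gamma\in\Qcal$ then has the form
\begin{equation}
\Gamma(q+v)=\ell(v)-R(v),\qquad R(v)=\sum_j\frac{\ip{v}{w_jf_j}^2}{\ip{q+v}{w_j}},\label{remainder}
\end{equation}
with $\ell$ affine. Consider complex $v$ with $\sum_sv(s)=0$ and $|v(s)|\leq q(s)/2$. The $j$th denominator has modulus between $\frac12\ip{q}{w_j}$ and $\frac32\ip{q}{w_j}$, so $|R(v)|\leq3R(\operatorname{Re}v)+3R(\operatorname{Im}v)$. For real $v$,
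\[
0\leq R(v)\leq R(v)+R(-v)=2\Gamma(q)-\Gamma(q+v)-\Gamma(q-v)\leq4\|\Gamma\|_\infty .
\]
This bounds $\ell$ as well. A uniformly convergent sequence in $\Qcal$ therefore extends to a uniformly bounded sequence of holomorphic functions on a fixed complex neighborhood of $q$. By Montel's theorem its limit is analytic at $q$. A piecewise affine analytic function is affine.

3) Parametrize $\Delta$ by $t\in[-1,1]$ and use \eqref{remainder} at the midpoint. It shows that $\Qcal$ is generated by the affine functions and the functions $-t^2/(1-\lambda t)$ with $|\lambda|<1$. The operator concave functions on $(-1,1)$ are exactly the affine functions minus $\int_{-1}^1t^2(1-\lambda t)^{-1}d\nu(\lambda)$, for finite measures $\nu\geq0$ \cite[Section V.4]{bhatia}. Limits preserve operator concavity, which gives one inclusion. Conversely, if $\Phi$ is continuous and operator concave, discretizing $\nu$ shows that $t\mapsto\Phi(rt)$ is in $\overline\Qcal$ for $0<r<1$. Let $r\to1$.
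\end{proof}

\subsection{Hamming Distortion}
\begin{thm}\label{thm-hamming}
Let $d_b=d_e$ be Hamming distortion and let $0\leq D_b\leq1-1/m$. For every source distribution and every channel with $C_s=0$, an achievable pair satisfies
\begin{equation}
D_e\leq\eta(D_b)\triangleq2D_b-\frac{m}{m-1}D_b^2 .\label{eta}
\end{equation}
For the uniform source and each such $D_b$, uncoded transmission attains equality on some channel with $C_s=0$.
\end{thm}

The function $\eta$ and the inequality \eqref{ch} below come from the nearest neighbor bound of Cover and Hart \cite{coverhart}. For $m=2$, our channel is a binary symmetric channel paired with an erasure channel at the known less noisy threshold \cite{nair,ozel}. For general $m$, we give the eavesdropper a list whose random size is chosen to match three moments of the receiver's posterior.

\begin{proof}
\textbf{Converse:} Write $p_k(q)=\sum_sq(s)^k$. The function $1-p_2$ is the sum of the variances of the indicators of the letters, so it is in $\Qcal$. Since $\Phi(q)=1-\max_sq(s)$, we have $(1-\Phi)^2+\Phi^2/(m-1)\leq p_2\leq1-\Phi$, that is,
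\begin{equation}
\Phi\leq1-p_2\leq\eta(\Phi).\label{ch}
\end{equation}
Bound the concave function $\eta$ by its tangent at $D_b$, whose slope is nonnegative, and apply \eqref{dual}.

\textbf{Channel:} The case $D_b=1-1/m$ is attained by constant outputs. Otherwise let $Y$ be the output of the $m$-ary symmetric channel with error probability $D_b$. Its $m$ posteriors are the permutations of $q^*=(1-D_b,\frac{D_b}{m-1},\dots,\frac{D_b}{m-1})$, and they are linearly independent. We claim that some random $L\in\{1,\dots,m\}$ satisfies
\begin{equation}
\Ebb[1/L]=p_2(q^*),\qquad\Ebb[1/L^2]=p_3(q^*).\label{moments}
\end{equation}
The argument is that of Bollob\'as \cite{bollobas}. Take any linear combination of $p_2$ and $p_3$, and a maximizer of it over $\Delta$ with smallest support. If two coordinates vary with their sum fixed, the combination is affine in their product. If two nonzero coordinates of the maximizer were unequal, their product would be interior to its range. The affine function would then be constant, and one coordinate could be set to zero. So the maximizer is uniform on its support. It follows that $(p_2(q^*),p_3(q^*))$ lies in the convex hull of the points $(1/k,1/k^2)$, $1\leq k\leq m$, which proves the claim.

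Draw $L$ independently of $S$, and let $Z$ be a uniformly random set of size $L$ that contains $S$. Then $\pi_Z$ is uniform on $Z$. Hence $\Phi(S|Y)=D_b$ and $\Phi(S|Z)=1-\Ebb[1/L]=\eta(D_b)$.

\textbf{Secrecy capacity:} The laws of $\pi_Y$ and $\pi_Z$ are permutation invariant. On $\Delta$, a symmetric polynomial of degree at most three is an affine function of $(p_2,p_3)$. By \eqref{moments}, every polynomial of degree at most three therefore has the same mean at $\pi_Y$ as at $\pi_Z$. Fix $w$ and $f$. By linear independence, the best estimator from $Y$ under $w(s)(f(s)-a)^2$ equals $\ip{c}{\pi_Y}$ for some vector $c$. Its cost is
\[
\Ebb\sum_s\pi_Y(s)\,w(s)\left(f(s)-\ip{c}{\pi_Y}\right)^2,
\]
the mean of a cubic polynomial. So the estimator $\ip{c}{\pi_Z}$ has the same cost, and $\Gamma_{w,f}(S|Z)\leq\Gamma_{w,f}(S|Y)$. Lemma~\ref{lem-ln} gives $C_s=0$.
\end{proof}

\subsection{Metric Distortion}
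Under Hamming distortion the ratio $D_e/D_b$ is at most two. Other metrics allow more.

\begin{thm}\label{thm-metric}
There are absolute constants $c_1,c_2>0$ such that the following hold for all large $m$.
\begin{enumerate}
\item If $d_b=d_e$ is a metric on $\Scal$, then for every source distribution and every channel with $C_s=0$, an achievable pair satisfies $D_e\leq c_1\frac{\log m}{\log\log m}D_b$.
\item For the uniform source, there are a metric $d_b=d_e$ on $\Scal$ and a channel with $C_s=0$ on which uncoded transmission achieves $D_e\geq c_2\frac{\log m}{\log\log m}D_b>0$.
\end{enumerate}
\end{thm}

The upper bound uses the exponentially shifted clustering of \cite{mpvx}, and a balance of terms similar to the one in \cite{fhrt}. The lower bound uses expanders, as do the embedding lower bounds of \cite{llr}.

\begin{proof}[Proof of part 1]
\textbf{Random partition:} Fix $r>0$ and put $\alpha=2\log(2m)/r$. Draw independent exponential variables $\xi_c$, $c\in\Scal$, of rate $\alpha$. Assign each $s$ to the center $c$ that maximizes $\xi_c-d(s,c)$. The cluster of $c$ can meet the closed ball of radius $t$ around a point $y$ only if
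\[
\xi_c-d(y,c)\geq\max_{c'\neq c}\,[\xi_{c'}-d(y,c')]-2t .
\]
Since $\Pbb[\xi_c\geq x-2t]\leq e^{2\alpha t}\Pbb[\xi_c\geq x]$ for every $x$, this has probability at most $e^{2\alpha t}$ times the probability that $y$ is assigned to $c$. So the ball meets at most $e^{2\alpha t}$ clusters on average.

Now condition on $\max_c\xi_c\leq r/2$, which has probability at least $1/2$. The ball then meets at most $2e^{2\alpha t}$ clusters on average. Every cluster has diameter at most $r$, because a point $s$ assigned to $c$ has $\xi_c-d(s,c)\geq\xi_s\geq0$.

\textbf{Test function:} For a cluster $A$, let $A'=\{s:d(s,A)>2r\}$. Define
\[
\Gamma_r(q)=\Ebb\sum_A\frac{q(A)q(A')}{q(A)+q(A')},\qquad\Gamma=\int_0^\infty\Gamma_r\,dr .
\]
Each summand is $\Gamma_{w,f}$ with $w=\one_{A\cup A'}$ and $f=\one_A$. There are finitely many such functions, and $\Gamma_r=0$ for large $r$. Hence $\Gamma\in\Qcal$.

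Let $S$ and $S'$ be independent with law $q$. Then $\Gamma_r(q)\geq\Ebb\sum_Aq(A)q(A')\geq\Pbb[d(S,S')>3r]$. Integrating gives $3\Gamma(q)\geq\Ebb[d(S,S')]\geq\Phi(q)$.

For a bound in the other direction, let $y$ attain $\Phi(q)$ and put $G(t)=\Pbb[d(S,y)>t]$, so that $\int_0^\infty G=\Phi(q)$. Fix $\tau\geq1$ and consider the ball of radius $r/\tau$ around $y$. A cluster that meets this ball contributes at most $q(A')\leq G(r)$. The other clusters together contribute at most their total mass, which is at most $G(r/\tau)$. Thus $\Gamma_r(q)\leq2(2m)^{4/\tau}G(r)+G(r/\tau)$, and
\[
\Phi\leq3\Gamma\leq3\left(2(2m)^{4/\tau}+\tau\right)\Phi .
\]
Take $\tau=8\log(2m)/\log\log(2m)$, for which $(2m)^{4/\tau}=\sqrt{\log(2m)}$, and apply \eqref{dual}.
\end{proof}

\begin{proof}[Proof of part 2]
\textbf{Metric:} For all large $m$ there is a $16$-regular multigraph on $\Scal$ whose random walk matrix $\mathsf G$ has norm at most $1/2$ on vectors of sum zero \cite{friedman}. Let $d$ be the graph distance. The entries of $\mathsf G^k$ are at least $1/m-2^{-k}$, so the diameter is at most $\log_2m+1$. A ball of radius $r$ has at most $17^r$ points, so two independent uniform points are at mean distance $\Omega(\log m)$.

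\textbf{Channel:} Put $k=\lceil\log_2\log_2m\rceil$ and $\epsilon=2^{-k}$. The receiver's channel is the symmetric matrix
\[
\mathsf W(s,y)=(1-\epsilon)\mathsf G^k(s,y)+\epsilon/m .
\]
The eavesdropper sees the set $\{S\}$ with probability $1/2$. Otherwise it sees the unordered set $\{S,S'\}$, where $S'$ is independent and uniform. With $\hat S=Y$, and by the triangle inequality,
\[
D_b=\Ebb[d(S,Y)]\leq k+\epsilon(\log_2m+1)=O(\log\log m),\qquad D_e=\tfrac14\Ebb[d(S,S')]=\Omega(\log m).
\]

\textbf{Secrecy capacity:} Fix $w$ and $f$, and write $\Ecal_Y(w)=m\,\Gamma_{w,f}(S|Y)$, and likewise for $Z$. For a nonempty set $A$, let $x_A=|A|/m$. Let $f_A$ be zero off $A$, and equal on $A$ to $f$ minus its average over $A$. With $A(t)=\{s:w(s)>t\}$, and with sums over unordered pairs,
\begin{align}
\Ecal_Z(w)&=\frac1{2m}\sum_{\{s,s'\}}\frac{w(s)w(s')}{w(s)+w(s')}\left(f(s)-f(s')\right)^2\nonumber\\
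&\leq\frac1{2m}\sum_{\{s,s'\}}\min\{w(s),w(s')\}\left(f(s)-f(s')\right)^2
=\int_0^{\max w}\frac{x_{A(t)}}2\,\|f_{A(t)}\|^2\,dt.\label{eve}
\end{align}
On the other hand, $\Ecal_Y(w)=\min_{a(\cdot)}\sum_{s,y}w(s)\mathsf W(s,y)(f(s)-a(y))^2$ is a minimum of linear functions of $w$. Therefore
\begin{equation}
\Ecal_Y(w)\geq\int_0^{\max w}\Ecal_Y(\one_{A(t)})\,dt.\label{bob}
\end{equation}
The entries of $\mathsf W$ are at least $\epsilon/m$, so $\Ecal_Y(\one_A)\geq\epsilon\|f_A\|^2$. Also $\|\mathsf Wf_A\|\leq\epsilon\|f_A\|$ and $\mathsf W\one_A\geq\epsilon x_A$, so
\[
\Ecal_Y(\one_A)=\|f_A\|^2-\sum_y\frac{(\mathsf Wf_A)(y)^2}{(\mathsf W\one_A)(y)}\geq\left(1-\frac{\epsilon}{x_A}\right)\|f_A\|^2 .
\]
Use the first bound if $\epsilon\geq x_A/2$ and the second otherwise. In both cases $\Ecal_Y(\one_A)\geq\frac{x_A}{2}\|f_A\|^2$. By \eqref{eve} and \eqref{bob}, $\Ecal_Z(w)\leq\Ecal_Y(w)$, and Lemma~\ref{lem-ln} gives $C_s=0$.
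\end{proof}

\subsection{Separation Characterizes Equivocation}
Lemma~\ref{lem-dig} and Corollary~\ref{cor} show that separation fails for every envelope outside $\overline\Qcal$. This leaves squared error and many other measures. Channels of positive secrecy capacity rule out all of them except equivocation.

\begin{thm}\label{thm-sep}
Suppose that $\Phi_e$ is not logarithmic.
\begin{enumerate}
\item For Lebesgue almost every source distribution, there are a distortion matrix $d_b$, a channel, and an achievable pair that separate codes do not achieve.
\item If the source is uniform and $\Phi_e$ is permutation invariant, then with $d_b=d_e$ there is a channel on which uncoded transmission achieves a pair that digital codes do not achieve.
\end{enumerate}
\end{thm}

Part 1 and Theorem~\ref{thm-vps} together give the characterization. Part 2 keeps the common distortion measure of \cite{scp}. The idea in both proofs is to let the channel give the eavesdropper information that counts for much in mutual information and for little in distortion. This lowers the secrecy capacity, on which separate codes depend, more than it harms an uncoded scheme. We write $\Phi=\Phi_e$ in both proofs.

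\subsection{Proof of Theorem~\ref{thm-sep}, Part 1}
Suppose first that $\Phi\notin\overline\Qcal$. By Corollary~\ref{cor}, some channel with $C_s=0$ has $\Phi(S|Y)<\Phi(S|Z)$. Let $d_b$ be the restriction of $d_e$ to a finite set of reconstructions for which $\Phi_b(S|Y)<\Phi(S|Z)$ still holds. Then $\Phi_b\geq\Phi$, and Lemma~\ref{lem-dig} finishes this case. From now on $\Phi\in\overline\Qcal$, so $\Phi$ is analytic in the interior of $\Delta$.

\subsubsection{A direction in which the relative curvature varies}
For interior $q$ and $v\neq0$ with $\sum_sv(s)=0$, let $\varphi_q(v)$ and $h_q(v)=\sum_sv(s)^2/q(s)$ be the second derivatives of $-\Phi$ and $-H$ at $q$ in the direction $v$. Put $\rho(q,v)=\varphi_q(v)/h_q(v)\geq0$. We claim that
\begin{equation}
\frac{d}{dt}\,\rho(q+tv,v)\Big|_{t=0}\neq0\label{vary}
\end{equation}
for some $q$ and $v$.

Suppose not. We first show that $\rho(q,v)$ does not depend on $v$. This is clear for $m=2$, so let $m\geq3$. The vanishing of the derivative implies that $h_q$ divides $\varphi_qk_q$ as a real polynomial on the space $\sum_sv(s)=0$, where $k_q(v)=\sum_sv(s)^3/q(s)^2$. A positive definite quadratic form in two or more variables is irreducible over the reals, so $h_q$ divides $\varphi_q$ or $k_q$. Restrict $v$ to three letters $1,2,3$, and put $f_i=v(i)/q(i)$. Multiply the identity $\prod_j(f_i-f_j)=0$ by $q(i)$ and sum over $i$, using $\sum_iq(i)f_i=0$. This gives
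\[
k_q=(f_1+f_2+f_3)\,h_q+\left(q(1)+q(2)+q(3)\right)f_1f_2f_3 .
\]
The last term is a nonzero product of real linear forms, so the restricted $h_q$ does not divide it. Hence $h_q$ divides $\varphi_q$, and $\rho$ does not depend on $v$. All directional derivatives of $\rho$ now vanish, so $\rho$ is a constant $c$ and $\Phi-cH$ is affine. This contradiction proves the claim.

Fix such a $v$. By analyticity, \eqref{vary} holds for almost every $q$. Let the source distribution $P$ be any such point. Replace $v$ by a small positive or negative multiple, so that $|v(s)|\leq P(s)/2$ for all $s$ and $\rho(t)\triangleq\rho(P+tv,v)$ is strictly decreasing on $[-1,1]$. In particular $\rho(0)>0$. Define
\[
B(q)=\Phi(P)+\ip{\nabla\Phi(P)}{q-P}-\Phi(q),\qquad\Psi(q)=B(q)-\lambda D(q\|P).
\]
The function $\Psi$ and its gradient vanish at $P$, and the second derivative of $t\mapsto\Psi(P+tv)$ has the sign of $\rho(t)-\lambda$. For $\lambda=\rho(0)$ we thus have $\Psi(P+v)<0$. Fix $\lambda\in(0,\rho(0))$ for which this still holds, and then $\sigma\in(0,1)$ with $\rho(\sigma)>\lambda$. On the segment $\Ical=\{P+tv:|t|\leq\sigma\}$, the function $\Psi$ is positive except at $P$.

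There is a constant $\kappa\geq0$ such that, in Euclidean distance,
\begin{equation}
\Psi(q)+\kappa\dist(q,\Ical)^2\geq0\qquad\text{for all }q\in\Delta.\label{penalty}
\end{equation}
Indeed, near $P$ the squared distance is a nonnegative quadratic form in $q-P$ with kernel $\mathbb Rv$, and the Hessian of $\Psi$ at $P$ is positive in the direction $v$. For large $\kappa$ the sum has a positive definite Hessian at $P$, so it is nonnegative on an open neighborhood of $P$. The part of $\{\Psi\leq0\}$ outside this neighborhood is compact and disjoint from $\Ical$. A further increase of $\kappa$ gives \eqref{penalty}.

\subsubsection{An inequality for separate codes}
Let $d_b(s,a)=-\log a(s)$ with the three reconstructions $a\in\{P-\sigma v,\,P,\,P+\sigma v\}$. Then $\Phi_b=H+\delta$, where $\delta(q)=\min_aD(q\|a)\geq\frac12\dist(q,\Ical)^2$ by Pinsker's inequality. Put $g_b=H(P)-D_b$ and $g_e=\Phi(P)-D_e$.

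Suppose that separate codes achieve $(D_b,D_e)$ on some channel, and take $(V,U)$ from Lemma~\ref{lem-dig}. Then
\[
0\leq\Ebb[\delta(\pi_V)]\leq I(S;V)-g_b\leq C-g_b,\qquad I(S;U)=I(S;V)-I(S;V|U)\geq g_b-C_s .
\]
By \eqref{penalty} and the convexity of $\dist(\cdot,\Ical)^2$,
\begin{equation}
g_e\geq\Ebb[B(\pi_U)]\geq\lambda I(S;U)-\kappa\,\Ebb[\dist(\pi_V,\Ical)^2]\geq\lambda(g_b-C_s)-2\kappa(C-g_b).\label{sep}
\end{equation}

\subsubsection{Two observations of the source}
Define $Y_0$ and $Z_0$ by their posteriors $P+\tau v$. For $Y_0$, let $\tau=\pm\sigma$ with equal probabilities. For $Z_0$, let $\tau=1$ with probability $\theta/(1+\theta)$ and $\tau=-\theta$ otherwise, so that $\Ebb[\tau]=0$ and $\Ebb[\tau^2]=\theta$. Fix $\theta\in(0,\sigma^2/3]$ so small that
\begin{equation}
\Ebb[B(\pi_{Z_0})]-\lambda I(S;Z_0)=\Ebb[\Psi(\pi_{Z_0})]=\theta\,\Psi(P+v)+O(\theta^2)<0.\label{gain}
\end{equation}
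Under an input law $q$, the mutual information of either observation is a linear function of $q$ minus $\Ebb[(1+\tau z)\log(1+\tau z)]$, where $z=\ip{q}{v/P}\in[-\frac12,\frac12]$. The second derivative of this expectation in $z$ is $\Ebb[\tau^2/(1+\tau z)]$. It is at least $2\sigma^2/3$ for $Y_0$ and at most $2\theta$ for $Z_0$. Hence $F_0(q)=I_q(S;Y_0)-I_q(S;Z_0)$ is concave and nonnegative.

\subsubsection{The channel and the code}
The law $P$ need not maximize $F_0$, so we build a channel that nearly forces it. Fix a small $\epsilon>0$ and a large $N$. An input is a word $x\in\Scal^N$ whose empirical distribution is within $\epsilon$ of $P$. With probability $1-\epsilon$, both outputs are erased. Otherwise the channel draws a uniform position $J$, passes the letter $x_J$ through $P_{Y_0|S}$ and $P_{Z_0|S}$, and outputs $Y=(J,Y_0)$ and $Z=(J,Z_0)$.

For any input law, let $q_j$ be the law of the $j$th letter. By \eqref{F},
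\[
I(X;Y)=\frac\epsilon N\sum_jI_{q_j}(S;Y_0),\qquad I(W;Y)-I(W;Z)\leq\frac\epsilon N\sum_jF_0(q_j).
\]
The average of the $q_j$ is within $\epsilon$ of $P$. By concavity and continuity, uniformly in $N$,
\begin{equation}
C\leq\epsilon I(S;Y_0)+o(\epsilon),\qquad C_s\leq\epsilon\left[I(S;Y_0)-I(S;Z_0)\right]+o(\epsilon).\label{caps}
\end{equation}

The encoder cuts the source into words of length $N$ and sends each word $N$ times. A word that is not a valid input is replaced by a fixed valid one. At each position, the receiver outputs the posterior $P\pm\sigma v$ given by its first observation of that position, or $P$ if there is none.

Consider first the idealized system in which all words are valid. Each symbol is observed a $\mathrm{Binomial}(N,\epsilon/N)$ number of times. This number is one with probability $\epsilon+O(\epsilon^2)$, and it exceeds one with probability at most $\epsilon^2$. Given the observed positions, the symbols together with their observations are independent, so the disclosure is useless. Therefore
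\begin{equation}
g_b=\epsilon I(S;Y_0)+O(\epsilon^2),\qquad g_e=\epsilon\,\Ebb[B(\pi_{Z_0})]+O(\epsilon^2).\label{perf}
\end{equation}
Different words are independent in both systems. For one word, the total variation distance between the two systems is at most the probability of an invalid word, which tends to zero as $N\to\infty$. So \eqref{perf} also holds for the real system if $N=N(\epsilon)$ is large enough.

If separate codes achieved this pair, then \eqref{sep}, \eqref{caps} and \eqref{perf} would give $\epsilon\,\Ebb[B(\pi_{Z_0})]\geq\epsilon\lambda I(S;Z_0)-o(\epsilon)$. For small $\epsilon$ this contradicts \eqref{gain}. \qed

\subsection{Proof of Theorem~\ref{thm-sep}, Part 2}
\subsubsection{The target pair}
Since $\Phi$ is not logarithmic, the points $(\Phi(q),H(q))$ with $q$ interior are not collinear. Their convex hull therefore contains two points $(D_b,h)$ and $(D_e,h)$ with $D_b<D_e$. Write each as a finite convex combination, and average the combination over all permutations of $\Scal$. The resulting laws on $\Delta$ have uniform mean. They define observations $Y_0$ and $Z_0$ with strictly positive transition probabilities and
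\[
\Phi(S|Y_0)=D_b,\qquad\Phi(S|Z_0)=D_e .
\]
The function $F_0(q)=I_q(S;Y_0)-I_q(S;Z_0)$ is permutation invariant and vanishes at $P$. By \eqref{chi}, its Hessian is bounded.

Let $K$ be the minimum of $I(S;V|U)$ over nested pairs with $\Phi(S|V)\leq D_b$ and $\Phi(S|U)\geq D_e$. The pair with $V=S$ and $U$ constant is feasible. By Lemma~\ref{lem-dig} the minimum is attained, and $K>0$ because $D_b<D_e$. Take a minimizer, and symmetrize it by applying a uniformly random permutation to the input and revealing the permutation in both outputs. This does not change the three quantities, and it makes $F_1(q)=I_q(S;V)-I_q(S;U)$ permutation invariant, with $F_1(P)=K$.

\subsubsection{Strong concavity of $F_1$}
Fix an interior $q$ and a vector $v$ of sum zero. For each value $y$ of $V$, put $a_y=\ip{q}{P_{V|S}(y|\cdot)}$ and $b_y=\ip{v}{P_{V|S}(y|\cdot)}$. Identify each value $u$ of $U$ with the set of the $y$ that map to it. By \eqref{chi} and Lagrange's identity, the second derivative of $-F_1$ in the direction $v$ is
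\begin{equation}
\sum_u\ \sum_{\{y,y'\}\subseteq u}\frac{(b_ya_{y'}-b_{y'}a_y)^2}{a_ya_{y'}\sum_{y''\in u}a_{y''}}\ \geq\ \sum_u\ \sum_{\{y,y'\}\subseteq u}(b_ya_{y'}-b_{y'}a_y)^2 .\label{lagrange}
\end{equation}
Since $K>0$, some $u$ contains two values with different posteriors $\pi$ and $\pi'$. Put $A_{ij}=\pi(i)\pi'(j)-\pi'(i)\pi(j)$. The source is uniform, so likelihoods are proportional to posteriors. By the symmetrization, \eqref{lagrange} is therefore at least a positive constant, independent of $q$ and $v$, times
\[
\max_\omega\ \Xi_\omega^2,\qquad\Xi_\omega=\sum_{k,l}v(k)q(l)A_{\omega(k)\omega(l)},
\]
where $\omega$ ranges over the permutations of $\Scal$. Average $\Xi_\omega$ over the permutations with $\omega(j)=i$. The terms with $k,l\neq j$ average to zero because $A$ is antisymmetric. The $i$th row of $A$ sums to $\pi(i)-\pi'(i)$, so the remaining terms give
\[
\left[v(j)(1-q(j))+v(j)q(j)\right]\frac{\pi(i)-\pi'(i)}{m-1}=\frac{v(j)\,(\pi(i)-\pi'(i))}{m-1}.
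\]
Choose $i$ with $\pi(i)\neq\pi'(i)$, and $j$ to maximize $|v(j)|$. It follows that \eqref{lagrange} is at least $c\|v\|^2$, with $c>0$ independent of $q$.

\subsubsection{The channel}
Let the channel output $(Y,Z)=(V,U)$ with probability $1-\epsilon$ and $(Y,Z)=(Y_0,Z_0)$ with probability $\epsilon$, and let both receivers learn which case occurred. Uncoded transmission achieves $(D_b,D_e)$. For small $\epsilon>0$, the function $F=(1-\epsilon)F_1+\epsilon F_0$ is concave and permutation invariant. Hence
\[
C_s=F(P)=(1-\epsilon)K<K,
\]
and by Lemma~\ref{lem-dig} digital codes do not achieve $(D_b,D_e)$. \qed

\section{Numerical Example}
Take a uniform ternary source and Hamming distortion. The receiver has a ternary symmetric channel with error probability $1/3$. The eavesdropper receives a uniformly random list that contains the input and has size $1$, $2$ or $3$ with probabilities $1/6$, $1/3$ and $1/2$. The two sides of the equations \eqref{moments} agree, with values $1/2$ and $11/36$, so $C_s=0$. Table~\ref{tab} shows the resulting values of $D_e$ at $D_b=1/3$.

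\begin{table}[h]
\centering
\caption{Distortion at the eavesdropper when $D_b=1/3$}
\label{tab}
\begin{tabular}{lc}
\hline
Every digital code, including Scheme O (Lemma~\ref{lem-dig}) & at most $1/3$\\
Uncoded transmission & $1/2$\\
Every code (Theorem~\ref{thm-hamming}) & at most $1/2$\\
Outer bound of \cite{scp} & at most $2/3$\\
\hline
\end{tabular}
\end{table}

Under uncoded transmission, the eavesdropper's equivocation is about $1.13$ bits per symbol and the receiver's is about $1.25$ bits. The eavesdropper has more information about the source, and it still makes one and a half times as many errors.

\section{Conclusion}
The gain of joint over separate coding is present, on a suitable channel, for every secrecy measure of this framework other than equivocation, in the sense of Theorem~\ref{thm-sep}. Over the class of channels with zero secrecy capacity, the gain is determined by approximation with weighted squared errors. This gives an exact curve for uniform sources under Hamming distortion and the exact order of growth for metrics.

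The channels constructed here depend on the distortion measure, and Theorem~\ref{thm-zero} is tight for the class of channels, not for each member of it. We have not determined the region of a general fixed channel. The leading constant in Theorem~\ref{thm-metric} is also left open, as is the classification of separation when both receivers must use one measure in $\overline\Qcal$ without the symmetry assumed in part 2 of Theorem~\ref{thm-sep}.

\end{document}
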